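# Algorithms and Conditionally Tight Hardness for Splitting Every Bag with Linear Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that one unknown linear threshold function (LTF) splits each of $m$ bags of at most $q$ feature-vectors. In his study of learning from label proportions, Saket ([24]) gave an efficient algorithm that splits an $\Omega(1/q)$-fraction of such bags. Repeating it splits all of them with $O(q\log m)$ LTFs. We determine how far this number can be reduced.

We give a randomized polynomial time algorithm that uses
$$O\left(\log m\cdot\log q+\sqrt{\frac{q\log m}{\log(2+q/\log m)}}\right)$$
LTFs, and we prove a matching lower bound. The lower bound holds for $q\le \mathrm{polylog}(m)$ unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(n^{O(\log\log n)})$. It extends to $q\le 2^{(\log m)^{1-\varepsilon}}$ unless NP has randomized quasi-polynomial time algorithms. For $q=2$ and $q=3$, under the first assumption, we also obtain the leading constant: the threshold is $\log_2 m$.

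The hardness reduction preserves exponentially small probabilities up to a constant factor. Its analysis uses a Gaussian form of the strong polarization inequality.

## 1 Introduction

In *learning from label proportions* (LLP), feature-vectors arrive in sets called *bags*, and only the average label of each bag is revealed. Saket [23, 24] studied the case where the labels come from an LTF $\mathsf{pos}(\langle \mathbf r,\mathbf x\rangle+\theta)$, with $\mathsf{pos}(z):=\mathbb 1_{\{z>0\}}$. Bags with a single label can be handled by linear programming. The difficulty lies in the bags that contain both labels.

For general bag size $q$, the guarantee of [24] concerns *splitting* these bags, that is, placing points of the bag on both sides of the hyperplane. A semi-definite programming (SDP) relaxation followed by random hyperplane rounding splits each bag with probability $\Omega(1/q)$. Hence $O(q\log m)$ independent roundings split all $m$ bags, although a single LTF is known to suffice. The hardness results of [23, 24] concern a constant number of LTFs. This leaves a basic question: *how many LTFs does an efficient algorithm need in order to split every bag?*

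We answer it up to a constant factor for $q\le 2^{(\log m)^{1-\varepsilon}}$, assuming that NP has no randomized quasi-polynomial time algorithms. The factor $\log m$ is necessary already for pairs. For fixed $q$, the factor $q$ can be lowered to $\log q$ by using correlated hyperplanes, and no further. For large bags a second term, of order $\sqrt{q\log m/\log q}$, takes over.

### 1.1 Previous Related Work

The closest works are [23] and [24]. The first gives an SDP rounding that splits each pair with probability $1/2$. It also shows that satisfying a $(1/2+o(1))$-fraction of such pairs with a function of constantly many LTFs is NP-hard. The second introduces weak satisfiability, the $\Omega(1/q)$-approximation, and the auxiliary SDP matrices on which our algorithm builds. Later works treat Gaussian feature-vectors [5], Boolean concept classes [11] and boosting from aggregate labels [16].

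Geometrically, we are stabbing convex hulls with hyperplanes. Deciding whether a family of segments in $\mathbb R^d$ has a hyperplane transversal is NP-hard [3]. Greedy methods give logarithmic approximations for related cutting problems, in time exponential in $d$ [12]. Our $\log_2m$ threshold resembles Feige's threshold for set cover [7], but here the optimum is 1 and the available sets are given implicitly. We know of no earlier super-constant lower bound under this promise.

### 1.2 Problem Definition

We follow the terminology of [24]. An instance of LLP-LTF$[q]$ is a collection of bags $B\subseteq\mathbb Q^d$ with $|B|\le q$, each with a count $\gamma_B\in\{0,\dots,|B|\}$. The dimension $d$ is part of the input. A bag is *monochromatic* if $\gamma_B\in\{0,|B|\}$.

A $\{0,1\}$-valued function *satisfies* $B$ if its sum over $B$ is $\gamma_B$, and *splits* $B$ if it is not constant on $B$. It *weakly satisfies* a monochromatic bag by satisfying it, and a non-monochromatic bag by splitting it. An instance is *weakly satisfiable* if one LTF weakly satisfies all its bags. For $q=2$, weak satisfaction and satisfaction coincide.

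A *weak cover* is a list of LTFs such that every bag is weakly satisfied by at least one of them. Throughout, $\log$ is to base 2, $m\ge8$ is an upper bound on the number of bags, $L:=\log m$, and
$$\Lambda(m,q):=L\log q+\sqrt{\frac{qL}{\log(2+q/L)}}.$$

We say that weak covers of size $\ell(m)$ *can be found efficiently* if some randomized algorithm does the following for all large $m$. Given $m$ and a weakly satisfiable instance with at most $m$ bags, it runs in time polynomial in $m$ and the input length. With probability at least $1/2$, it outputs a weak cover of size at most $\ell(m)$.

### 1.3 Our Results

Our main result is the following lower bound.

**Theorem 1.1.** *There is an absolute constant $c>0$ with the following property. Let $q=q(m)\ge2$ be computable in time $\mathrm{poly}(m)$, and suppose that weak covers of size $c\,\Lambda(m,q)$ can be found efficiently for LLP-LTF$[q]$.*

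*(i) If $q\le(\log m)^{O(1)}$, then $\mathsf{NP}\subseteq\mathsf{BPTIME}(n^{O(\log\log n)})$.*

*(ii) If $q\le 2^{(\log m)^{1-\varepsilon}}$ for a constant $\varepsilon\in(0,1)$, then $\mathsf{NP}\subseteq\mathsf{BPTIME}(2^{(\log n)^{O(1)}})$.*

An algorithm matches this bound.

**Theorem 1.2.** *For all $q\ge2$, weak covers of size $O(\Lambda(m,q))$ can be found efficiently for LLP-LTF$[q]$. The implied constant is absolute.*

For the smallest bags we determine the leading constant.

**Theorem 1.3.** *Let $q\in\{2,3\}$. Weak covers of size $\lceil\log m\rceil+2$ can be found efficiently for LLP-LTF$[q]$. For every constant $\varepsilon\in(0,1)$, weak covers of size $(1-\varepsilon)\log m$ cannot be, unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(n^{O(\log\log n)})$.*

Our hard instances contain only non-monochromatic bags. A Boolean function of $\ell$ LTFs can split a bag only if one of those LTFs does. So both lower bounds also apply to the number of LTFs in any such hypothesis that weakly satisfies all the bags. The upper bounds concern weak covers only.

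### 1.4 Overview of the Algorithm

The SDP maps a bag to a set of unit vectors. The analysis of [24] finds one pair among them at a noticeable angle. We use the shape of the whole set. Order the vectors greedily, and let $\delta_k$ be the distance of the $k$th from the span of its predecessors. We show that either some angle is large, or $\sum_k\sqrt k\,\delta_k\ge1/2$, where $k$ ranges over powers of two.

We round with *pencils*: project to a random plane and cut it by $t$ equally spaced lines through the origin. With $t\approx\sqrt k/\delta_k$, a pencil misses the bag with probability at most $e^{-k}$. Spending $O(L)$ hyperplanes on each of $O(\log q)$ pencil sizes lets the contributions of all scales $k\le L$ add up. Constantly many larger pencils handle the scales $k>L$.

### 1.5 Overview of Hardness

Our bags have the form $\{\mathbf S\pm\mathbf Y_j\}_{j=1}^K$. The center $\mathbf S$ and the offsets $\mathbf Y_j$ are essentially Gaussian, and a $K\times K$ *template* matrix specifies how the offsets are correlated. In the YES case, along the planted direction, some offset is slightly larger than the center. In the NO case, any $t$ LTFs see the offsets as nearly independent of the center.

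We need to lower bound the probability that all $t$ LTFs miss the bag. This probability is as small as $m^{-\Theta(1)}$, far below the additive error in the Berry-Esseen analysis of [24]. We therefore compare Gaussian densities pointwise, which loses only a constant factor.

What remains is a question about Gaussians. With probability at least $e^{-\lambda}/2$, the distances $|s_a|$ from the center to the $t$ hyperplanes satisfy $\sum_a s_a^{-2}\le2t^2/\lambda$. For a template built from a binary tree of depth $h$, all offsets stay short of a hyperplane at distance $s$ with probability at least $\exp(-O(1/(hs)^2))$. Both bounds involve $s^{-2}$. Together they give a miss probability of at least $\exp(-O(t/h))$, and hence the term $L\log q$. The identity template gives the second term. The tree template is inspired by Menshov's examples on maximal partial sums of orthogonal series (see [13]).

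**Organization of the paper.** Sec. 2 collects the Gaussian tools. Sec. 3 proves the upper bounds. Sec. 4 derives the lower bounds from a lemma on templates and a reduction, which are proved in Appendices B and C.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal N$ for a standard Gaussian variable. For $y\ge0$,
$$\Pr[|\mathcal N|\le y]\le y,\qquad e^{-y^2}/\sqrt2\le\Pr[|\mathcal N|>y]\le e^{-y^2/2}.\tag{1}$$
The lower bound follows by integrating the density at $y+z$ over $z\ge0$ and using $(y+z)^2\le2y^2+2z^2$. A *correlation matrix* is a positive semi-definite (psd) matrix with unit diagonal.

**Theorem 2.1** (Gaussian correlation inequality, [22]). *For a centered Gaussian vector $\mathbf X$ and closed convex sets $A_1,\dots,A_k$ symmetric about the origin, $\Pr[\mathbf X\in\bigcap_iA_i]\ge\prod_i\Pr[\mathbf X\in A_i]$.*

**Theorem 2.2** (Euler-Jacobi, [8, p. 671]). *Let $f=(f_1,\dots,f_t)$ be quadratic polynomials on $\mathbb C^t$ with exactly $2^t$ common zeros, at each of which the Jacobian matrix $f'$ is invertible. Then $\sum_{f(\mathbf s)=0}P(\mathbf s)/\det f'(\mathbf s)=0$ for every polynomial $P$ of degree less than $t$.*

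**Theorem 2.3** ($\epsilon$-nets, [4]). *Consider a family of sets of VC-dimension at most $v$, each of probability at least $\epsilon\in(0,1/2)$. With probability at least $0.9$, a sample of $O((v/\epsilon)\log(1/\epsilon))$ independent points meets every set.*

### 2.1 Staying far from many hyperplanes

Martínez and Ortega-Moreno [17] proved the strong polarization inequality: for unit vectors $\mathbf v_1,\dots,\mathbf v_t$, some unit $\mathbf x$ has $\sum_a\langle\mathbf v_a,\mathbf x\rangle^{-2}\le t^2$. We need a lower bound on the Gaussian measure of such points. The proof below follows their use of Theorem 2.2. The normalization in it is an identity of Pillai and Meng [20], and related Gaussian identities are used by Ouimet and Greaves [18].

**Lemma 2.4.** *Let $\mathbf G$ be a $t\times t$ correlation matrix and $\mathbf s\sim N(\mathbf 0,\mathbf G)$. For every $\lambda>0$,*
$$\Pr\Big[\sum_{a=1}^ts_a^{-2}\le 2t^2/\lambda\Big]\ge e^{-\lambda}/2.$$

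*Proof.* The event is a closed set, so by weak convergence we may assume $\mathbf G\succ\mathbf 0$. Fix $\beta>0$. Write $\mathbf u=(1/s_1,\dots,1/s_t)$ and $\Phi(\mathbf s):=\mathbf s-\beta\mathbf G\mathbf u$.

For $\mathbf b\in\mathbb R^t$, the real solutions of $\Phi(\mathbf s)=\mathbf b$ are the critical points of
$$\tfrac12(\mathbf s-\mathbf b)^{\mathsf T}\mathbf G^{-1}(\mathbf s-\mathbf b)-\beta\sum_a\ln|s_a|.$$
On each open orthant this function is strictly convex, and it tends to infinity at the boundary and at infinity. So $\Phi$ maps each open orthant bijectively onto $\mathbb R^t$. Its Jacobian determinant is $J(\mathbf s)=\det(\mathbf I+\beta\mathbf G\,\mathrm{Diag}(u_a^2))\ge1$.

These $2^t$ solutions are common zeros of the quadratics $f_a(\mathbf s):=s_a(\mathbf G^{-1}(\mathbf s-\mathbf b))_a-\beta$. There are no other complex zeros. Indeed, if $\mathbf y$ is the imaginary part of a zero, then $\mathbf y^{\mathsf T}\mathbf G^{-1}\mathbf y=-\beta\sum_ay_a^2/|s_a|^2$, which forces $\mathbf y=\mathbf 0$.

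At a zero, $f'=\mathrm{Diag}(s_a)(\mathbf G^{-1}+\beta\,\mathrm{Diag}(u_a^2))$, so $\det f'=J\prod_as_a/\det\mathbf G$. Apply Theorem 2.2 to the product $\prod_as_a$ with one or two factors removed. With sums over $\Phi^{-1}(\mathbf b)$, this gives
$$\sum u_a/J=0,\qquad\sum u_au_{a'}/J=0\quad(a\ne a').$$
Multiplying the $a$th coordinate of $\Phi(\mathbf s)=\mathbf b$ by $u_a$ gives $1-\beta\sum_{a'}G_{aa'}u_au_{a'}=b_au_a$. Summing with weights $1/J$ yields $\beta\sum u_a^2/J=\sum1/J$. Altogether,
$$\sum\mathbf u\mathbf u^{\mathsf T}/J=\beta^{-1}\Big(\sum1/J\Big)\mathbf I.\tag{2}$$

Let $\gamma$ be the density of $N(\mathbf 0,\mathbf G)$, and put $w(\mathbf s):=\exp(-\beta^2\mathbf u^{\mathsf T}\mathbf G\mathbf u/2)$. Since $\langle\mathbf s,\mathbf u\rangle=t$, we have $\gamma(\Phi(\mathbf s))=e^{\beta t}w(\mathbf s)\gamma(\mathbf s)$. Integrating (2) against $\gamma(\mathbf b)$ and changing variables on each orthant gives
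$$\mathsf E[w\,\mathbf u\mathbf u^{\mathsf T}]=\beta^{-1}Z(\beta)\mathbf I,\qquad\text{where }Z(\beta):=\mathsf E[w].$$
Thus $Z'(\beta)=-\beta\,\mathsf E[w\,\mathbf u^{\mathsf T}\mathbf G\mathbf u]=-tZ(\beta)$. As $Z(0^+)=1$, we get $Z(\beta)=e^{-\beta t}$.

Take $\beta=\lambda/t$. Then $e^{\lambda}w\gamma$ is a probability density under which $\|\mathbf u\|^2$ has mean $t^2/\lambda$. By Markov's inequality it gives our event mass at least $1/2$. The lemma follows because $w\le1$. $\square$

## 3 Algorithm for Weak Covers

### 3.1 SDP Relaxation

One LTF, found by linear programming, satisfies all the monochromatic bags. For the rest of this section all bags are non-monochromatic.

Let $\tilde{\mathbf x}:=(\mathbf x,1)$. The SDP has a matrix $\mathbf R\succ\mathbf 0$. For every bag $B=\{\mathbf x_0,\dots,\mathbf x_b\}$ it also has psd matrices $\mathbf R^{B,1},\dots,\mathbf R^{B,b}$, subject to
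$$\sum_{j=1}^b\mathbf R^{B,j}=\mathbf R,\qquad\tilde{\mathbf x}_0^{\mathsf T}\mathbf R^{B,j}\tilde{\mathbf x}_j\le0\quad(j\in[b]).\tag{3}$$
This is a variant of the SPLIT constraints of [24]. Here each bag has its own matrices and the sum is an equality, as in disjunctive programming [2]. Appendix A shows that a feasible solution exists and can be found in polynomial time.

Fix a solution and a bag. Define
$$\mathbf z_j:=\mathbf R^{1/2}\tilde{\mathbf x}_j/\|\mathbf R^{1/2}\tilde{\mathbf x}_j\|,\qquad\mathbf E_j:=\mathbf R^{-1/2}\mathbf R^{B,j}\mathbf R^{-1/2}.$$
Then
$$\mathbf E_j\succeq\mathbf 0,\qquad\sum_j\mathbf E_j=\mathbf I,\qquad\mathbf z_0^{\mathsf T}\mathbf E_j\mathbf z_j\le0.\tag{4}$$

### 3.2 SDP Algorithm and analysis

Let $h_{\mathbf g}(\mathbf x):=\mathsf{pos}(\langle\mathbf g,\mathbf R^{1/2}\tilde{\mathbf x}\rangle)$, and let $\mathbf g,\mathbf g'$ be independent standard Gaussian vectors. A *random hyperplane* is the LTF $h_{\mathbf g}$. A *pencil of order $t$* consists of the $t$ LTFs $h_{\mathbf g\cos(\pi a/t)+\mathbf g'\sin(\pi a/t)}$ for $0\le a<t$.

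Set $c_1:=1200$ and $q_0:=\min(q,L)$. For $k\ge L$ let $F(k):=\sqrt{kL/\ln(ek/L)}$.

> **Algorithm $\mathcal A$.** Solve (3) and output the following, all sampled independently.
> 1. $\lceil3L\rceil$ random hyperplanes.
> 2. $\lceil32c_1L/t\rceil$ pencils of order $t$, for each power of two $t\in[4,32c_1q_0]$.
> 3. If $q>L$, sixteen pencils of order $\lceil1000F(q)\rceil$.

The output has $O(\Lambda(m,q))$ LTFs.

For the analysis, write $\mathbf z_j=a_j\mathbf z_0+\mathbf w_j$ with $\mathbf w_j\perp\mathbf z_0$. Reorder $\mathbf z_1,\dots,\mathbf z_b$ so that each $\mathbf z_k$ is a farthest vector from $V_k:=\mathrm{span}\{\mathbf z_j:j<k\}$. Call this distance $\delta_k$, so that $\delta_1\ge\dots\ge\delta_b$. A *scale* is a power of two $k\in[1,b]$, and its *mass* is $\mu_k:=\min(1,\sqrt k\,\delta_k)$.

**Lemma 3.1.** *If all $a_j\ge1/2$, then the scales have total mass at least $1/2$.*

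*Proof.* Let $\nu_j:=\mathbf z_0^{\mathsf T}\mathbf E_j\mathbf z_0$, so that $\sum_j\nu_j=1$. Let $\mathbf f_j:=\mathbf E_j\mathbf z_0/\sqrt{\nu_j}$, omitting indices with $\nu_j=0$. By Cauchy-Schwarz, $\mathbf f_j\mathbf f_j^{\mathsf T}\preceq\mathbf E_j$, and hence $\sum_j\mathbf f_j\mathbf f_j^{\mathsf T}\preceq\mathbf I$. Also $\langle\mathbf f_j,\mathbf z_0\rangle=\sqrt{\nu_j}$ and $\langle\mathbf f_j,\mathbf z_j\rangle\le0$, so $|\langle\mathbf f_j,\mathbf w_j\rangle|\ge\sqrt{\nu_j}/2$.

We now decompose dyadically, as in classical estimates for 2-summing norms [19]. For a scale $k$, let $\mathbf Q_k$ be the orthogonal projection onto $V_{2k}\cap V_k^\perp$. It has rank at most $k$, and $\|\mathbf Q_k\mathbf z_j\|\le\delta_k$ for all $j$. Moreover $\mathbf w_j=\sum_k\mathbf Q_k\mathbf z_j$. Therefore
$$\frac12\le\sum_j\sqrt{\nu_j}\,|\langle\mathbf f_j,\mathbf w_j\rangle|\le\sum_k\delta_k\sum_j\sqrt{\nu_j}\,\|\mathbf Q_k\mathbf f_j\|\le\sum_k\delta_k\Big(\sum_j\|\mathbf Q_k\mathbf f_j\|^2\Big)^{1/2}\le\sum_k\delta_k\sqrt k.$$
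Capping each term at 1 keeps the sum at least $1/2$. $\square$

**Lemma 3.2.** *Let $t\ge4$, $A>0$ and $\delta_k>0$. A pencil of order $t$ leaves the bag unsplit with probability at most*
$$2e^{-A^2/4}+\Pr\big[|\mathcal N|\le6A/(t\delta_k)\big]^{k/2}.$$

*Proof.* Let $\zeta_j:=\langle\mathbf g,\mathbf z_j\rangle+i\langle\mathbf g',\mathbf z_j\rangle$. Rotate the complex plane so that $\zeta_0$ becomes positive. By rotation invariance, the rotated points are distributed as $\alpha_j+i\beta_j$, where
$$\alpha_j=a_j|\zeta_0|+\langle\mathbf h,\mathbf w_j\rangle,\qquad\beta_j=\langle\mathbf h',\mathbf w_j\rangle,$$
and $\mathbf h,\mathbf h'$ are standard Gaussian vectors independent of each other and of $\zeta_0$. If the bag is unsplit, all these points lie in one sector of angle $\pi/t$. In that case $|\beta_j|\le\tan(\pi/t)|\alpha_j|\le4|\alpha_j|/t$ for all $j$.

We have $\mathsf E[e^{|\zeta_j|^2/4}]=2$. By the inequalities of Jensen and Markov, $\frac1k\sum_{j=1}^k\alpha_j^2\le A^2$ except with probability $2e^{-A^2/4}$. Condition on such values of the $\alpha_j$. At least $k/2$ indices $j\in[k]$ have $|\alpha_j|\le\sqrt2A$, and an unsplit bag needs $|\beta_j|\le6A/t$ for each of them. Given $\beta_1,\dots,\beta_{j-1}$, the variable $\beta_j$ is Gaussian with standard deviation $\delta_j\ge\delta_k$. So each of these requirements has conditional probability at most $\Pr[|\mathcal N|\le6A/(t\delta_k)]$. $\square$

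**Proof of Theorem 1.2.** It suffices to show that each bag stays unsplit with probability at most $e^{-L}<1/(2m)$.

If some $a_j<1/2$, then two of the vectors make an angle above $\pi/3$. A random hyperplane separates them with probability at least $1/3$, so Step 1 suffices. Otherwise Lemma 3.1 leaves two cases.

*Case: the scales $k\le L$ have mass at least $1/4$.* For such a scale with $\mu_k>0$, let $t_k$ be the least power of two that is at least $c_1k/\mu_k$. Apply Lemma 3.2 with $A=2\sqrt{k+2}$. Then $6A/(t_k\delta_k)\le21/c_1\le e^{-4}$. So a pencil of order $t_k$ fails with probability at most $2e^{-k-2}+e^{-2k}\le e^{-k}$.

Call $k$ *usable* if $t_k\le32c_1q_0$. An unusable scale has $\mu_k<k/(16q_0)$. Since the scales in this case are at most $q_0$, the unusable ones have mass at most $1/8$.

For each order $t$ that equals some usable $t_k$, let $k(t)$ be the largest such $k$. The scales with $t_k=t$ satisfy $\mu_k\le2c_1k/t$, so their mass is at most $4c_1k(t)/t$. Hence $\sum_tk(t)/t\ge1/(32c_1)$. Step 2 therefore fails with probability at most $\exp(-32c_1L\sum_tk(t)/t)\le e^{-L}$.

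*Case: the scales $k>L$ have mass at least $1/4$.* The function $F$ is increasing, and $F(2k)/F(k)\ge\sqrt{2/(1+\ln2)}$. So the sum of $F(k)$ over these scales is at most $13F(q)$, and one of them has $\mu_k\ge F(k)/(52F(q))$.

Take this $k$, the order $t$ of Step 3, and $A=2\sqrt{L+1}\le3\sqrt L$. Then $6A/(t\delta_k)\le\sqrt{\ln(ek/L)}$. By Lemma 3.2 and (1), one pencil fails with probability at most
$$e^{-L}+\Big(1-\frac{L}{\sqrt2\,ek}\Big)^{k/2}\le e^{-L}+e^{-L/8}\le e^{-L/16},$$
using $L\ge3$. All sixteen fail with probability at most $e^{-L}$. $\square$

For small bags, independent hyperplanes are enough.

**Lemma 3.3.** *A random hyperplane splits a bag of size 2 or 3 with probability at least $1/2$.*

*Proof.* For size 2, (4) gives $\langle\mathbf z_0,\mathbf z_1\rangle\le0$, which suffices. For size 3, let $\theta_{ij}$ be the angles between the vectors. A split bag has exactly two separated pairs, so the splitting probability is $\sum_{i<j}\theta_{ij}/(2\pi)$.

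Let $\mathbf y_i:=\ell_i\mathbf z_i$ for arbitrary $\ell_i>0$. In any semi-inner product,
$$\sum_i\|\mathbf y_i\|^2-2\sum_{i<j}\langle\mathbf y_i,\mathbf y_j\rangle=\|\mathbf y_0+\mathbf y_1-\mathbf y_2\|^2-4\langle\mathbf y_0,\mathbf y_1\rangle.$$
By (4), this is non-negative for the semi-inner product defined by $\mathbf E_1$. By symmetry, the same holds for $\mathbf E_2$. Adding the two gives
$$\sum_i\ell_i^2\ge2\sum_{i<j}\ell_i\ell_j\cos\theta_{ij}.\tag{5}$$
Suppose $\sum\theta_{ij}<\pi$. Take a planar triangle with sides $\ell_0,\ell_1,\ell_2$ in which sides $i$ and $j$ meet at an angle $\theta'_{ij}>\theta_{ij}$. Summing the three laws of cosines gives $\sum\ell_i^2=2\sum\ell_i\ell_j\cos\theta'_{ij}$, which contradicts (5). $\square$

Thus $\lceil\log m\rceil+1$ random hyperplanes split all such bags with probability at least $1/2$. Together with the LTF for the monochromatic bags, this proves the upper bound in Theorem 1.3.

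## 4 Hardness Result

A *template* is a $K\times K$ matrix $\mathbf M$ with unit diagonal whose entries are rationals in $[0,1]$ with denominators at most $K$.

**Definition 4.1.** *A template is $(t,p)$-resistant if, for every $t\times t$ correlation matrix $\mathbf G$ and independent $\mathbf s,\boldsymbol\xi_1,\dots,\boldsymbol\xi_K\sim N(\mathbf 0,\mathbf G)$,*
$$\Pr\Big[\forall a\in[t],\,j\in[K]:\ |s_a|-\Big|\frac1{\sqrt K}\sum_{k}M_{jk}\xi_{k,a}\Big|\ge\frac1{3t}\Big]\ge p.$$

The next lemma is proved in Appendix B.

**Lemma 4.2.** *There is an absolute constant $C_1$ such that the following hold.*

*(a) The $1\times1$ template is $(t,2^{-t-2})$-resistant for every $t\ge1$.*

*(b) For each $h\ge1$, there is an explicit template with $K=2^h$ that is $(t,e^{-C_1t/h})$-resistant for every $t\ge h$.*

*(c) The $K\times K$ identity is $(t,e^{-3\lambda}/2)$-resistant whenever $\lambda\ge1$ and $16t^2\le K\lambda/\ln(e+K/\lambda)$.*

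Any resistant template yields hard instances, by the following theorem, which is proved in Appendix C.

**Theorem 4.3.** *There is an absolute constant $C_0$ with the following property. Let $\mathbf M$ be a $(t,p)$-resistant $K\times K$ template. Let $n\ge2$, $H\ge\max(10,K,3t)$ and $m$ be integers with*
$$n^{C_0\log H}/p\le m\le2^H.$$
*There is a randomized $\mathrm{poly}(m)$ time reduction from 3SAT formulas of size $n$ to LLP-LTF$[2K]$ instances with at most $m$ bags, all non-monochromatic. With probability at least $0.9$, its output satisfies:*

YES Case. *If the formula is satisfiable, one LTF splits all the bags.*

NO Case. *Otherwise, any $t-1$ LTFs leave some bag unsplit.*

**Proof of Theorem 1.1.** For large $m$, we first find a $(t,m^{-1/2})$-resistant template with $2K\le q$ and $t=\Theta(\Lambda(m,q))$.

Suppose the first term of $\Lambda$ is the larger one. For $q\le3$, use Lemma 4.2(a) with $t=\lfloor L/2\rfloor-2$. For $q\ge4$, use (b) with $h=\lfloor\log q\rfloor-1$ and $t=\lfloor hL/(3C_1)\rfloor$. If the second term is the larger one, use (c) with $K=\lfloor q/2\rfloor$, $\lambda=L/10$ and the largest permitted $t$. In each case $t-1\ge c\Lambda(m,q)$ for an absolute $c>0$.

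Take $m$ to be a power of two and $H=\max(10,K,3t,L)=O(qL)$. Theorem 4.3 applies once $L\ge2C_0\log n\log H$.

- In case (i), $\log H=O(\log L)$, so a suitable $L=O(\log n\log\log n)$ works.
- In case (ii), $\log H=O(L^{1-\varepsilon})$, so $L=\lceil(\log n)^{2/\varepsilon}\rceil$ works for large $n$.

Run the reduction and then the assumed algorithm, and accept if it returns a weak cover of size less than $t$. This takes time $2^{O(L)}$. It accepts satisfiable formulas with probability at least $0.45$, and unsatisfiable ones with probability at most $0.1$. Repetition completes the proof. $\square$

**Proof of the lower bound in Theorem 1.3.** Use Lemma 4.2(a) with $t=\lfloor(1-\varepsilon)L\rfloor+1$, so that $1/p\le8m^{1-\varepsilon}$, and take $H=O(L)$ as above. The requirement $n^{C_0\log H}\le m^\varepsilon/8$ holds for a suitable $L=O(\varepsilon^{-1}\log n\log\log n)$. The rest of the argument is unchanged. $\square$

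## 5 Conclusions

Under the assumptions of Theorem 1.1 and in its range of $q$, the smallest weak covers that can be found efficiently have size $\Theta(\Lambda(m,q))$. A small variant of the SDP of [24] attains this bound when it is rounded with pencils.

Our reduction takes slightly super-polynomial time, and it remains open to base the same bounds on $\mathsf P\ne\mathsf{NP}$. We also leave open the lower bound for $q=m^{\Omega(1)}$, and the leading constant for each fixed $q\ge4$.

## A Feasibility of the SDP

After a small shift of the threshold and a rescaling, the promised labeling is $\mathsf{pos}(\langle\mathbf r,\tilde{\mathbf x}\rangle)$ with $|\langle\mathbf r,\tilde{\mathbf x}\rangle|\ge1$ on every point. For a fixed labeling these are linear constraints, so $\mathbf r$ may be taken to have polynomial bit length.

In each bag $B$, choose $j^*$ with $\langle\mathbf r,\tilde{\mathbf x}_0\rangle\langle\mathbf r,\tilde{\mathbf x}_{j^*}\rangle\le-1$. For each $j\ge1$ the vectors $\tilde{\mathbf x}_0,\tilde{\mathbf x}_j$ are linearly independent. So some $\mathbf v_j$ of polynomial bit length has $\langle\mathbf v_j,\tilde{\mathbf x}_0\rangle=1$ and $\langle\mathbf v_j,\tilde{\mathbf x}_j\rangle=-1$. Set
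$$\mathbf R=\mathbf r\mathbf r^{\mathsf T}+\epsilon\mathbf I,\qquad\mathbf R^{B,j}=\epsilon^2\mathbf v_j\mathbf v_j^{\mathsf T}+\epsilon^3\mathbf I\ \ (j\ne j^*),\qquad\mathbf R^{B,j^*}=\mathbf R-\sum_{j\ne j^*}\mathbf R^{B,j}.$$
For a suitable $\epsilon=2^{-\mathrm{poly}}$, every matrix is $\succeq\epsilon^3\mathbf I$, and every inequality in (3) has slack at least $\epsilon^3$.

Use the equalities to eliminate one matrix per bag. The feasible set then contains a ball of radius $2^{-\mathrm{poly}}$ within distance $2^{\mathrm{poly}}$ of the origin. The ellipsoid method [9] therefore finds an exactly feasible rational point in polynomial time.

Computing the rounded hyperplanes to polynomially many bits changes no label, except with exponentially small probability. This loss is removed by checking the output and repeating.

## B Proof of Lemma 4.2

**(a)** The vectors $(\mathbf s\pm\boldsymbol\xi_1)/\sqrt2$ are independent with law $N(\mathbf 0,\mathbf G)$. From each of the $2^t$ orthants, remove the points having a coordinate of magnitude below $1/(2t)$. By (1), total mass at least $1/2$ remains. By Cauchy-Schwarz, the two vectors fall in the same truncated orthant with probability at least $2^{-t}/4$. In that event $|s_a|-|\xi_{1,a}|=\min_\pm|s_a\pm\xi_{1,a}|\ge1/(3t)$ for all $a$.

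For the other two parts, define $\varphi(y):=\Pr[\|\mathbf M\mathbf g\|_\infty\le y\sqrt K]$, where $\mathbf g\sim N(\mathbf 0,\mathbf I_K)$. Let $\lambda\ge1$, and call $\mathbf s$ *far* if $\sum_as_a^{-2}\le2t^2/\lambda$. A far $\mathbf s$ has $|s_a|/2\ge1/(3t)$ for all $a$.

For each $a$, the vector $(\xi_{k,a})_{k\in[K]}$ is standard Gaussian. Conditioning on $\mathbf s$, and applying Theorem 2.1 and Lemma 2.4, shows that $\mathbf M$ is $(t,p)$-resistant for
$$p=\frac{e^{-\lambda}}2\,\inf_{\mathbf s\text{ far}}\ \prod_{a=1}^t\varphi(|s_a|/2).\tag{6}$$

**(b)** Index the rows and columns by $\{0,1\}^h$. Let $M_{jk}$ be the length of the longest common prefix of $j$ and $k$, divided by $h$. For a string $v$ of length $l$, let $G_v:=2^{(l-h)/2}\sum_{k\text{ extends }v}g_k$, which is a standard Gaussian. Writing $j|l$ for the prefix of $j$ of length $l$,
$$\frac{(\mathbf M\mathbf g)_j}{\sqrt K}=\frac1h\sum_{l=1}^h2^{-l/2}G_{j|l}.$$

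We bound $\varphi$ by the usual chaining argument for small balls (see [15]). Put
$$x_l:=hy\,2^{l/2},\qquad\theta(x):=\tfrac1{13}\,x\min(x,1/x)^{1/2}.$$
Suppose that $|G_v|\le\theta(x_l)$ for every $l\in[h]$ and every $v$ of length $l$. Then
$$\frac{\|\mathbf M\mathbf g\|_\infty}{\sqrt K}\le\frac y{13}\sum_l\min(x_l,1/x_l)^{1/2}\le\frac y{13}\cdot\frac2{1-2^{-1/4}}\le y.$$
Let $\psi(z):=-\ln\Pr[|\mathcal N|\le z]$. By Theorem 2.1,
$$-\ln\varphi(y)\le\sum_l2^l\psi(\theta(x_l))=\frac1{h^2y^2}\sum_lx_l^2\,\psi(\theta(x_l)).$$

The function $x^2\psi(\theta(x))$ is $O(x^2\ln(1/x))$ as $x\to0$ and decays exponentially as $x\to\infty$. It is therefore $O(\min(x,1/x))$. Since the $x_l$ form a geometric progression with ratio $\sqrt2$, the last sum is at most an absolute constant $C$.

Take $\lambda=t/h$. For far $\mathbf s$, the product in (6) is at least $\exp(-8Ct^2/(h^2\lambda))=e^{-8Ct/h}$. This proves (b) with $C_1=8C+2$.

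**(c)** Let $y_a:=|s_a|\sqrt K/2$ and $y^2:=2\ln(e+K/\lambda)\ge2$. For far $\mathbf s$, the hypothesis gives
$$\sum_ay_a^{-2}\le8t^2/(K\lambda)\le y^{-2}.$$
In particular $y_a\ge y$ for all $a$. Since $z^2e^{-z^2/2}$ decreases for $z\ge\sqrt2$,
$$\sum_ae^{-y_a^2/2}\le y^2e^{-y^2/2}\sum_ay_a^{-2}\le e^{-y^2/2}\le\lambda/K.$$
Each term on the left is at most $1/e$. By (1), the product in (6) is at least $\prod_a(1-e^{-y_a^2/2})^K\ge e^{-2\lambda}$. $\square$

## C Proof of Theorem 4.3

We use the following consequence of the PCP theorem and parallel repetition [1, 7, 21]. There is a constant $\alpha<1$ and a polynomial time map from 3SAT formulas to formulas in which each clause has three distinct variables and each variable occurs in five clauses. The map preserves satisfiability.

For an unsatisfiable input, the following holds for every $j\ge0$. Draw $j$ independent uniform clauses, and a uniform variable from each. Let one function of the clauses choose a satisfying assignment for each clause, and let another function of the variables choose a bit for each variable. Then the two choices agree in all $j$ positions with probability at most $\alpha^j$.

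The next lemma is a Euclidean form of Khot's smoothing construction [14], in the spirit of [10, 6].

**Lemma C.1.** *Given $\tau\in(0,1/2)$ and a 3SAT formula of size $n$, one can compute in time $n^{O(\log(1/\tau))}$ rational matrices $(\mathbf P_u)_{u\in U}$, each with $D\ge2$ columns, such that:*

- *(YES Case) For some unit vector $\mathbf r^*$, every $\mathbf P_u\mathbf r^*$ is a standard basis vector.*
- *(NO Case) $\mathsf E_{u\in U}\|\mathbf P_u\mathbf r\|_\infty\le\tau\|\mathbf r\|$ for every $\mathbf r\in\mathbb R^D$.*

*Proof.* Fix an integer $Q$ with $\alpha':=\alpha+7/Q<1$, and an even $k=O(\log(1/\tau))$ with $(\alpha')^{k/2}\le\tau$.

Let $V$ be the set of sequences of $kQ$ clauses, viewed as $k$ blocks of length $Q$. From a uniform $v\in V$, obtain $u$ by picking a uniform position in each block and replacing the clause there by a uniformly chosen one of its variables. By regularity, $u$ is uniform on its range $U$.

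A *label* of $v$ or $u$ gives a satisfying assignment to each clause position and a bit to each variable position. Let $\pi_{vu}$ restrict labels of $v$ to labels of $u$. Index the coordinates of $\mathbf r$ by pairs $(v,i)$ with $i$ a label of $v$, and for each label $i'$ of $u$ set
$$(\mathbf P_u\mathbf r)_{i'}:=\sqrt{|V|}\ \mathsf E\Big[\sum_{i:\,\pi_{vu}(i)=i'}r_{v,i}\ \Big|\ u\Big].$$
The entries are rational because $k$ is even. In the YES case, fix a satisfying assignment. Let $r^*_{v,i}=1/\sqrt{|V|}$ if it induces the label $i$ on $v$, and $0$ otherwise.

In the NO case, let $\rho(u)$ be a coordinate of largest magnitude in $\mathbf P_u\mathbf r$. Put $\phi_v(i):=\Pr[\pi_{vu}(i)=\rho(u)\mid v]$. By Cauchy-Schwarz,
$$\mathsf E_u\|\mathbf P_u\mathbf r\|_\infty\le\sqrt{|V|}\ \mathsf E_v\sum_i|r_{v,i}|\phi_v(i)\le\|\mathbf r\|\big(\mathsf E_v\|\phi_v\|^2\big)^{1/2}.$$
Draw $u,u'$ independently given $v$. Then $\mathsf E_v\|\phi_v\|^2$ is the expected number of labels of $v$ that restrict to both $\rho(u)$ and $\rho(u')$.

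Condition on the replaced positions, and suppose they coincide in $z$ blocks. There are at most $7^z$ such labels, because the label is determined outside those $z$ positions. Now fix all remaining randomness except the clause and the variable at the position replaced in $u$ in each of the other $k-z$ blocks. At those positions $u'$ sees only the clauses, and $u$ sees only the variables. So a common label exists with probability at most $\alpha^{k-z}$.

Since $z$ is binomial with parameters $k$ and $1/Q$, we get $\mathsf E_v\|\phi_v\|^2\le\mathsf E[7^z\alpha^{k-z}]\le(\alpha')^k$. $\square$

### C.1 The bag distribution and the final instance

Set $\kappa:=1/(2H^2)$, $\sigma:=\kappa/(4H)$ and $\tau:=\sigma/H^6$, and apply Lemma C.1.

> **Bag distribution.**
> 1. Choose $u\in U$ uniformly. Let $\mathbf p_i$ denote the rows of $\mathbf P_u$.
> 2. Independently for each row $i$, draw $g_i\sim N(0,1)$, a uniform $\omega_i\in[K]$ and a uniform $\epsilon_i\in\{\pm1\}$. Also draw independent $\mathbf Z_0,\dots,\mathbf Z_K\sim N(\mathbf 0,\mathbf I_D)$.
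> 3. For $j,k\in[K]$, define
> $$\mathbf S:=\sum_ig_i\mathbf p_i+\sigma\mathbf Z_0,\qquad\boldsymbol\Xi_k:=\sqrt K\sum_{i:\,\omega_i=k}\epsilon_ig_i\mathbf p_i+\sigma\mathbf Z_k,$$
> $$\mathbf C_j:=\kappa\sum_{i:\,\omega_i=j}\epsilon_i\,\mathrm{sgn}(g_i)\,\mathbf p_i,\qquad\mathbf Y_j:=\frac1{\sqrt K}\sum_kM_{jk}\boldsymbol\Xi_k+\mathbf C_j.$$
> 4. Output $\{\mathbf S\pm\mathbf Y_j:j\in[K]\}$.

The reduction samples with polynomially many bits of precision. We couple the sampler with the ideal distribution so that, except with probability $2^{-2H}$, every output point is within distance $\tau$ of its ideal value. The rounding can also be chosen to make the $2K$ points pairwise non-parallel.

To form the final instance, sample $m$ bags independently. Keep only those on which the first coordinate $x_1$ is everywhere positive or everywhere negative. Replace each of their points $\mathbf x$ by $\mathbf x/x_1$, and give every bag the count $\gamma_B=1$. For large enough $C_0$, the running time is $\mathrm{poly}(m)$.

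### C.2 Proof of YES Case

Consider one ideal bag. Let $i$ be the row with $\langle\mathbf r^*,\mathbf p_i\rangle=1$; all other rows are orthogonal to $\mathbf r^*$. Put $j=\omega_i$. Since $M_{jj}=1$,
$$\langle\mathbf r^*,\mathbf S\rangle=g_i+\sigma N_1,\qquad\langle\mathbf r^*,\mathbf Y_j\rangle=\epsilon_i\big(g_i+\kappa\,\mathrm{sgn}(g_i)\big)+\sigma N_2,$$
where $N_1,N_2$ are centered Gaussians of variance at most 1.

Except with probability $2e^{-H^2/2}$, both have magnitude at most $H$. Then $|\langle\mathbf r^*,\mathbf Y_j\rangle|-|\langle\mathbf r^*,\mathbf S\rangle|\ge\kappa/2>\tau$. So $\mathbf r^*$ has strictly opposite signs on the points $\mathbf S\pm\mathbf Y_j$, even after rounding.

The total failure probability over all bags is at most $2^H(2e^{-H^2/2}+2^{-2H})<0.1$. Dividing the points of a bag by numbers of a common sign preserves the split. Thus $\mathsf{pos}(\langle\mathbf r^*,\cdot\rangle)$ splits every bag of the final instance.

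### C.3 Proof of NO Case

Say that a vector $\mathbf r$ *misses* a bag if $\langle\mathbf r,\cdot\rangle$ is everywhere positive or everywhere negative on it. Note that $p\ge1/m\ge2^{-H}$.

**Lemma C.2.** *For any nonzero $\mathbf r_1,\dots,\mathbf r_t\in\mathbb R^D$, a sampled bag is missed by all of them with probability at least $p/20$.*

*Proof.* We first analyze the ideal distribution. Let $W$ be the span of the $\mathbf r_a$, and let $\Pi$ be the orthogonal projection onto $W$.

*Choice of $u$.* Summing the NO case of Lemma C.1 over an orthonormal basis of $W$ gives $\mathsf E_u\max_i\|\Pi\mathbf p_i\|\le t\tau$. So with probability at least $1/2$, we have $\max_i\|\Pi\mathbf p_i\|\le2t\tau$. Fix such a $u$. On $W$, define
$$\boldsymbol\Sigma:=\sum_i(\Pi\mathbf p_i)(\Pi\mathbf p_i)^{\mathsf T}+\sigma^2\mathbf I,\qquad\mathbf w_i:=\boldsymbol\Sigma^{-1/2}\Pi\mathbf p_i.$$
Then $\|\mathbf w_i\|\le2t\tau/\sigma\le2H^{-5}$ and $\sum_i\|\mathbf w_i\|^2\le\dim W\le H$.

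*Choice of the $\omega_i$ and $\epsilon_i$.* Let $\mathbf y_i:=(1,\epsilon_i\sqrt K\,\mathbf e_{\omega_i})\in\mathbb R^{K+1}$. Then $\mathsf E[\mathbf y_i\mathbf y_i^{\mathsf T}]=\mathbf I$ and $\|\mathbf y_i\|^2=K+1$.

Apply $\boldsymbol\Sigma^{-1/2}\Pi$ to $\mathbf S,\boldsymbol\Xi_1,\dots,\boldsymbol\Xi_K$, and call the result $\mathbf X=(\mathbf X_0,\dots,\mathbf X_K)$. Its dimension $d'$ lies in $[2,2H^2]$. Given the $\mathbf y_i$, it is a centered Gaussian with covariance $\mathbf I+\boldsymbol\Delta$, where
$$\boldsymbol\Delta=\sum_i(\mathbf y_i\mathbf y_i^{\mathsf T}-\mathbf I)\otimes\mathbf w_i\mathbf w_i^{\mathsf T}.$$
The summands are independent with mean zero, so
$$\mathsf E\|\boldsymbol\Delta\|_F^2\le(K+1)^2\sum_i\|\mathbf w_i\|^4\le16H^{-7}.$$
Let $\eta:=1/(4H^2)$. By Markov's inequality, $\|\boldsymbol\Delta\|_F\le\eta$ with probability at least $1-256/H^3\ge1/2$. Fix such $\mathbf y_i$.

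*Comparison of densities.* The covariance of $\mathbf X$ lies between $(1-\eta)\mathbf I$ and $(1+\eta)\mathbf I$. So at every point, the ratio of its density to that of $N(\mathbf 0,(1-\eta)\mathbf I)$ is at least
$$\Big(\frac{1-\eta}{1+\eta}\Big)^{d'/2}\ge1-\eta d'\ge\frac12.$$

Rescale each $\mathbf r_a$ so that $\mathbf n_a:=\boldsymbol\Sigma^{1/2}\mathbf r_a$ is a unit vector. Then $\langle\mathbf r_a,\mathbf S\rangle=\langle\mathbf n_a,\mathbf X_0\rangle$ and $\langle\mathbf r_a,\boldsymbol\Xi_k\rangle=\langle\mathbf n_a,\mathbf X_k\rangle$. Apply Definition 4.1 to the Gram matrix of the $\mathbf n_a$. With probability at least $p/2$,
$$|\langle\mathbf r_a,\mathbf S\rangle|-|\langle\mathbf r_a,\mathbf Y_j-\mathbf C_j\rangle|\ge\frac{\sqrt{1-\eta}}{3t}\ge\frac{0.9}H\qquad\text{for all }a,j.\tag{7}$$

*The correction terms.* The rescaling gives $\sum_i\langle\mathbf r_a,\mathbf p_i\rangle^2\le1$ and $\sigma\|\mathbf r_a\|\le1$. The signs of the $g_i$ are independent and uniform. By Hoeffding's inequality, all $|\langle\mathbf r_a,\mathbf C_j\rangle|$ are at most $\kappa H=0.5/H$, except with probability $2H^2e^{-H^2/2}\le p/4$.

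Together with (7), this shows that with probability at least $p/4$, every $\mathbf r_a$ misses the bag with margin at least $0.4/H>\tau\|\mathbf r_a\|$. This margin survives rounding. Accounting for the two conditionings and for the coupling, the probability is at least $p/16-2^{-2H}\ge p/20$. $\square$

For each tuple of nonzero vectors $(\mathbf r_1,\dots,\mathbf r_t)$, consider the set of bags missed by all of them. By Sauer's lemma, linear forms take at most $(2KN+1)^{2D}$ sign patterns in $\{-,0,+\}$ on the points of $N$ bags. So $N$ bags can be shattered by these sets only if $2^N\le(2KN+1)^{2Dt}$. The VC-dimension is therefore $O(Dt\log(KDt))=n^{O(\log H)}$.

Also $\log(20/p)\le H+5$. For large enough $C_0$, Theorem 2.3 and Lemma C.2 thus show the following with probability at least $0.9$: for every such tuple, one of the $m$ sampled bags is missed by all its members.

Assume this event, and take any $t-1$ LTFs $\mathsf{pos}(\langle\mathbf r_a,\cdot\rangle+\theta_a)$. At the point $\mathbf x/x_1$, the $a$th affine function equals $\langle\mathbf r_a+\theta_a\mathbf e_1,\mathbf x\rangle/x_1$. If $\mathbf r_a+\theta_a\mathbf e_1=\mathbf 0$, then this LTF is constant on the instance and splits nothing.

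Form a $t$-tuple from the nonzero vectors $\mathbf r_a+\theta_a\mathbf e_1$, filling the remaining places with $\mathbf e_1$. Some sampled bag is missed by all its members. This bag is kept in the final instance because $\mathbf e_1$ misses it, and none of the $t-1$ LTFs splits its image. $\square$
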